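# Agnostic Learning of Statistical Mixtures of Discrete Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture $\vartheta$ is a probability measure on the set of distributions over $[n]$. A sample consists of $K$ independent letters from a hidden distribution drawn from $\vartheta$. Li, Rabani, Schulman and Swamy showed how to recover $\vartheta$ in $L_1$ transportation distance when its support lies in a $k$-dimensional subspace. We remove this hypothesis. For *every* mixture we obtain error $2\,\mathrm{opt}_k+\epsilon$, where $\mathrm{opt}_k$ is the distance from $\vartheta$ to the $k$-dimensional mixtures. We need only $K=\widetilde O(k/\epsilon^2)$ and, for large $n$, a total of $\widetilde O(nk/\epsilon^2)$ letters. This total is optimal up to a logarithm.

The factor 2 is a sharp threshold: for any factor in $[1,2)$, the least sufficient $K$ is $\Theta(\sqrt n)$, even with unlimited samples. Our main estimator takes exponential time. We also give a polynomial-time algorithm, which attains the factor 2 with a larger $K$ that is still independent of $n$. On $k$-dimensional mixtures it lowers $K$ from $\widetilde O(k^{11}/\epsilon^{10})$ to $O(k^3/\epsilon^4)$, and the dependence of the sample size on $n$ from cubic to nearly linear.

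## 1 Introduction

We consider the task of learning a population of discrete distributions when each member is seen through only a few draws. In a topic model, for example, every document has its own distribution over a large vocabulary, and no document is long enough to reveal that distribution. Learning is possible because the documents share structure. The usual assumption is that their distributions all lie in one low-dimensional subspace. This holds at best approximately: each document has some vocabulary of its own, and some documents fit no topic. We ask what can be guaranteed with no assumption on the population.

**The mixture model.** Let $\Delta_n$ be the simplex of distributions on $[n]$. A *mixture* is a probability measure $\vartheta$ on $\Delta_n$. A *$K$-snapshot* is generated by drawing $p\sim\vartheta$ and revealing $K$ independent letters with law $p$. The length $K$ is called the *aperture*. Error is measured by the transportation distance $\mathrm{Tran}$ for the $L_1$ metric. An *$M$-spike* mixture is one supported on at most $M$ points. Our two benchmarks are
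$$\mathrm{opt}_k(\vartheta)=\inf\{\mathrm{Tran}(\vartheta,\nu):\nu\text{ is a mixture supported in a $k$-dimensional subspace}\},$$
$$\mathrm{spk}_M(\vartheta)=\inf\{\mathrm{Tran}(\vartheta,\nu):\nu\text{ is an $M$-spike mixture}\}.$$
They allow for outliers and also for a perturbation of every constituent. The learner may output any mixture.

**Our results.** The main theorem of Li, Rabani, Schulman and Swamy [LRSS15, Theorem 5.3] treats the case $\mathrm{opt}_k=0$. It uses $O(k^4n^3\log n/\epsilon^6)$ snapshots of length at most 2, and $(k/\epsilon)^{O(k)}$ snapshots of length $\widetilde O(k^{11}/\epsilon^{10})$. We know of no published improvement for general $k$-dimensional mixtures.

Our main result (Theorem 4.3) holds for every mixture. It gives error $2\,\mathrm{opt}_k+\epsilon$ from $O(n\log 2k)+(c/\epsilon)^{k+2}$ snapshots of length $O(k\epsilon^{-2}\log(1/\epsilon))$. Theorem 5.1 gives an algorithm whose running time is polynomial in its input size. The table omits from each letter count an additive term that is independent of $n$. This term is $(k/\epsilon)^{O(k)}$ in the first row and $(1/\epsilon)^{O(k)}$ in the others.

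| | Mixtures | Error | Aperture | Letters | Polynomial time |
|---|---|---|---|---|---|
| [LRSS15] | $\mathrm{opt}_k=0$ | $\epsilon$ | $\widetilde O(k^{11}/\epsilon^{10})$ | $\widetilde O(n^3k^4/\epsilon^6)$ | yes |
| Theorem 4.3 | all | $2\,\mathrm{opt}_k+\epsilon$ | $\widetilde O(k/\epsilon^2)$ | $\widetilde O(nk/\epsilon^2)$ | no |
| Theorem 5.1(i) | all | $2\,\mathrm{opt}_k+\epsilon$ | $(c/\epsilon)^{k+2}$ | $(c/\epsilon)^{k+3}n\log n$ | yes |
| Theorem 5.1(ii) | all | $O(\sqrt{k\,\mathrm{opt}_k})+\epsilon$ | $O(k^3/\epsilon^4)$ | $\widetilde O(nk^3/\epsilon^5)$ | yes |

The method does not need linear structure. Aperture $O(\epsilon^{-2}\log 2M)$ gives error $2\,\mathrm{spk}_M+\epsilon$ (Theorem 4.4). This covers mixtures near an unknown $k$-dimensional Lipschitz surface, whose linear span may be all of $\mathbb R^n$.

Two lower bounds accompany these results. First, for a fixed factor in $[1,2)$, fixed $k$ and a small fixed $\epsilon$, the least sufficient aperture is $\Theta(\sqrt n)$ (Theorem 6.1). Thus 2 is exactly the best factor attainable with aperture independent of $n$. Second, any constant factor requires $\Omega(nk/\epsilon^2)$ letters, even if the learner is given the exact law of a 2-snapshot (Theorem 7.1). In [LRSS15] the number of long snapshots is independent of $n$, whereas ours grows with $n$. The second bound shows that a constant factor cannot be had otherwise.

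We leave two questions open. We do not know whether the bounds of Theorem 4.3 can be met in polynomial time. We also do not determine how far its aperture can be reduced when the sample size is unrestricted.

**Our techniques.** We never estimate a subspace. We read the letters one at a time and issue a forecast $q\in\Delta_n$ before each one. Let $p$ be the distribution behind the current snapshot, and let $g$ be its nearest point in the unknown optimal model. Then
$$\|q-g\|_1\le\|p-g\|_1+\langle\operatorname{sign}(q-g),\,q-p\rangle ,$$
and the next letter gives an unbiased estimate of the inner product. An online learning algorithm keeps the average of these estimates small, simultaneously for all models and all assignments of snapshots to model points. Describing the model is paid for once, which determines the number of letters. Describing a model point is paid for in each snapshot, which determines the aperture.

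For polynomial time we replace the sign patterns by a semidefinite relaxation. For the $\sqrt n$ lower bound we build two distant mixtures with identical snapshot laws, by matching moments in each coordinate.

**Related work.** Spike mixtures over large domains were studied by Rabani, Schulman and Swamy [RSS14]. Their bounds, and those of [LRSS15] for spikes, were improved by Gordon et al. [GMSR20] and by Fan and Li [FL23]. Arbitrary mixtures with $n=2$ are treated in [TKV17, VKVK19]. Low-rank probability matrices, such as the 2-snapshot law of a $k$-dimensional mixture, can be learned from a number of samples linear in $n$ [HKKV18, JO20]. Qiao and Valiant [QV18] allow both perturbed and corrupted snapshots, but their goal is to recover a single distribution.

The work closest in technique concerns hypothesis selection, where one distribution $p$ is compared with a known finite list. Bousquet, Kane and Moran [BKM19] obtained the factor 2 by seeking a $q$ that is nearly as close as $p$ to every hypothesis, and we use their principle. Their sample size was made nearly optimal in [BBEKM21] and optimal in [KST26, AACSSZ26]. In particular, Kale, Shaeiri and Talwar [KST26] run multiplicative weights over these constraints with at most one sample per round. For a single snapshot and a known list, our Section 4 is a scheme of that kind, and we claim no novelty for that case.

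Those theorems do not apply directly here. Our list is unknown, and the target changes long before the list could be learned. Nor does it help to apply them to the law of a whole snapshot. That law can be at total variation distance nearly 1 from the model's even when $\mathrm{opt}_k$ is small. Likewise, the factor-2 lower bound for density estimation [CDSS14] limits the number of samples, while ours does not.

We borrow several further tools. The choice of forecast is an instance of defensive forecasting [VTS05]. Semidefinite relaxations for online matrix prediction appear in [HKS12], and we take the log-determinant regularizer from Christiano [Chr14]. Our aperture lower bound follows the pattern of the $\widetilde\Omega(\sqrt n)$ degree bound for image size testing by Bun, Kothari and Thaler [BKT18]: form a product, then correct an exponentially small tail. See also [KMSS26]. The reweighting by $1/x$ in Lemma 6.2 is used in [WY16].

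## 2 Preliminaries and notation

Throughout, $\|\cdot\|$ is the $L_1$ norm, $e_i$ is a standard basis vector, and $\delta_x$ is the point mass at $x$. We assume $n\ge2$, $k\le n$ and $0<\epsilon\le1/2$. The letters $c$ and $c'$ denote sufficiently large and sufficiently small positive absolute constants.

**Transportation distance.** $\mathrm{Tran}(\mu,\nu)$ is the least value of $\mathbb E\|x-y\|$ over couplings of $x\sim\mu$ and $y\sim\nu$. By Kantorovich–Rubinstein duality, it is the supremum of $\int f\,d(\mu-\nu)$ over 1-Lipschitz $f$. For a nonempty compact set $C$, the distance from $\vartheta$ to the probability measures on $C$ is $\int\mathrm{dist}(p,C)\,d\vartheta$. Nearest-point maps break ties lexicographically. The following routine lemma is proved in Appendix A.

**Lemma 2.1.** *Let $g:\Delta_n\to\mathbb R^n$ be a measurable map with at most $M$ values, all of norm at most 2. Put $\eta=\int\|p-g(p)\|\,d\vartheta$. If $p_1,\dots,p_N$ are independent draws from $\vartheta$, then with probability at least $0.998$,*
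$$\frac1N\sum_a\|p_a-g(p_a)\|\le\eta+O(N^{-1/2}),\qquad \mathrm{Tran}\Big(\frac1N\sum_a\delta_{g(p_a)},\vartheta\Big)\le\eta+O\big(\sqrt{M/N}\big).$$

We use the following known results.

**Proposition 2.2** (see [TJ89]). *Let $(V,|\cdot|)$ be a normed space of dimension $k$.*

1. *For $\epsilon\le r$, every subset of a ball of radius $r$ contains an $\epsilon$-net of itself with at most $(3r/\epsilon)^k$ points.*
2. *(Auerbach) There is a basis of unit vectors $b_j$ such that $\max_j|t_j|\le|\sum_jt_jb_j|$ for all $t\in\mathbb R^k$.*
3. *(John) There is a Euclidean norm $|\cdot|_2$ on $V$ with $|y|\le|y|_2\le\sqrt k\,|y|$.*

In particular,
$$\mathrm{spk}_M\le\mathrm{opt}_k+\epsilon\qquad\text{whenever }M\ge(3/\epsilon)^k.\tag{1}$$

**Proposition 2.3** (follow the regularized leader; [Sha12, Theorem 2.11]). *Let $\mathcal Z$ be a compact convex set in a finite-dimensional space with norm $|\cdot|$. Let $R$ be continuous and 1-strongly convex on $\mathcal Z$ for this norm, with $\max R-\min R\le\Lambda$. Let $\gamma_1,\dots,\gamma_T$ be any linear functionals with $|\gamma_t(z)|\le2|z|$, and put*
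$$z_t=\arg\max_{z\in\mathcal Z}\Big\{\tfrac12\sqrt{\Lambda/T}\sum_{s<t}\gamma_s(z)-R(z)\Big\}.\tag{2}$$
*Then $\sum_t\gamma_t(z)\le\sum_t\gamma_t(z_t)+4\sqrt{\Lambda T}$ for every $z\in\mathcal Z$.*

**Proposition 2.4** (see [DL93]).

1. *(Markov) A polynomial $P$ of degree at most $D$ satisfies $\max_{[0,L]}|P'|\le(2D^2/L)\max_{[0,L]}|P|$.*
2. *(Timan) For every 1-Lipschitz $f$ on $[0,1]$ and every $D\ge1$, some polynomial $P$ of degree at most $D$ satisfies $|f(x)-P(x)|\le c(\sqrt x/D+1/D^2)$ on $[0,1]$.*

## 3 Learning mixtures by forecasting: a reduction

Suppose that we have $N$ snapshots of length $K$, with hidden distributions $p_1,\dots,p_N$. List their $T=NK$ letters as $X_1,\dots,X_T$, and let $a(t)$ be the snapshot that contains $X_t$.

**Tests.** We use the grid $x_\ell=((1+\epsilon)^\ell-1)/n$ for $\ell\ge0$. It satisfies
$$x_{\ell+1}-x_\ell=\epsilon(x_\ell+1/n).\tag{3}$$
Let $B=O(\epsilon^{-1}\log n)$ be the least index with $x_B\ge1$.

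An *array* $S$ is a real matrix with rows $a\in[N]$ and columns $(i,\ell)\in[n]\times\{0,\dots,B\}$. Let $S_{a,i}$ be the function that takes the value $S_{a,(i,\ell)}$ at $x_\ell$ and is linear between consecutive grid points. For $q\in\Delta_n$, write $S_a(q)=(S_{a,i}(q_i))_{i\in[n]}$. This vector depends linearly on $S$.

A *test* is an array whose entries lie in $[-1,1]$ and are nondecreasing in $\ell$. The *sign test* of $g_1,\dots,g_N\in\mathbb R^n$ has $S_{a,(i,\ell)}=1$ if $x_\ell>g_{a,i}$, and $S_{a,(i,\ell)}=-1$ otherwise.

A *test family of width $\Lambda\ge1$* consists of $\mathcal Z$ and $R$ as in Proposition 2.3, together with a linear map $z\mapsto S^z$ from the ambient space to arrays. We require that the entries of $S^z$ are always at most $|z|$ in absolute value, and that $S^z$ is a test when $z\in\mathcal Z$.

---

**Reduction 1.** *Input:* the snapshots and a test family. *Output:* a mixture $\widehat\vartheta$.

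For $t=1,\dots,T$:

1. Compute $z_t$ by (2).
2. Choose $q_t\in\Delta_n$ to minimize $\sum_i\int_0^{q_i}S^{z_t}_{a(t),i}(x)\,dx$.
3. Read $X_t$ and define $\gamma_t(z)=\langle S^z_{a(t)}(q_t),\,q_t-e_{X_t}\rangle$.

Put $\widehat p_a=\frac1K\sum_{t:a(t)=a}q_t$, and return $\widehat\vartheta=\frac1N\sum_a\delta_{\widehat p_a}$.

---

**Theorem 3.1.** *Let $g$, $M$ and $\eta$ be as in Lemma 2.1, and let $r\ge1$. Suppose that for all $p_1,\dots,p_N$, the sign test of $g(p_1),\dots,g(p_N)$ equals $\sqrt r\,S^z$ for some $z\in\mathcal Z$. Then with probability at least $0.99$,*
$$\mathrm{Tran}(\widehat\vartheta,\vartheta)\le2\eta+4\epsilon+8\sqrt{r\Lambda/T}+O\big(\sqrt{M/N}\big).$$

**Analysis.** Define the correlation of an array with the forecast errors by
$$\mathrm{cor}(S)=\frac1T\sum_t\langle S_{a(t)}(q_t),\,q_t-p_{a(t)}\rangle .$$

**Lemma 3.2.** *If $z\in\mathcal Z$ depends only on $p_1,\dots,p_N$, then $\mathrm{cor}(S^z)\le8\sqrt{\Lambda/T}$ with probability at least $0.999$.*

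*Proof.* The objective in step 2 has gradient $S^{z_t}_{a(t)}(q)$. At its minimizer $q_t$, the derivative towards every vertex $e_i$ is nonnegative. Hence $\gamma_t(z_t)\le0$, whichever letter arrives. Also $|\gamma_t(y)|\le2|y|$ for all $y$, since $\|q_t-e_{X_t}\|\le2$. Proposition 2.3 holds for every sequence of functionals, so $\sum_t\gamma_t(z)\le4\sqrt{\Lambda T}$. Now
$$T\,\mathrm{cor}(S^z)=\sum_t\gamma_t(z)+\sum_t\langle S^z_{a(t)}(q_t),\,e_{X_t}-p_{a(t)}\rangle .$$
Condition on $p_1,\dots,p_N$. Then $z$ is fixed, the letters are independent, and $q_t$ is determined by $X_1,\dots,X_{t-1}$. The last sum is therefore a martingale, and each increment lies in a predictable interval of length 2. By the Azuma–Hoeffding inequality, the sum exceeds $4\sqrt T$ with probability at most $e^{-8}$. Since $\Lambda\ge1$, the claim follows. ∎

**Lemma 3.3.** *If $S$ is the sign test of $g_1,\dots,g_N$, then*
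$$\frac1N\sum_a\|\widehat p_a-g_a\|\le\frac1N\sum_a\|p_a-g_a\|+\mathrm{cor}(S)+4\epsilon .$$

*Proof.* Let $x\in[x_\ell,x_{\ell+1}]$. If $g_{a,i}\notin[x_\ell,x_{\ell+1})$, then $S_{a,i}(x)(x-g_{a,i})=|x-g_{a,i}|$. Otherwise $|x-g_{a,i}|\le\epsilon(x+1/n)$ by (3). In both cases,
$$|x-g_{a,i}|\le S_{a,i}(x)(x-g_{a,i})+2\epsilon(x+1/n).$$
Summing over the coordinates of $q\in\Delta_n$ gives
$$\|q-g_a\|\le\langle S_a(q),q-g_a\rangle+4\epsilon\le\langle S_a(q),q-p_a\rangle+\|p_a-g_a\|+4\epsilon .$$
Take $q=q_t$ and $a=a(t)$, average over $t$, and use convexity of the norm. ∎

*Proof of Theorem 3.1.* Put $g_a=g(p_a)$. Coupling $\widehat p_a$ with $g_a$ gives
$$\mathrm{Tran}(\widehat\vartheta,\vartheta)\le\frac1N\sum_a\|\widehat p_a-g_a\|+\mathrm{Tran}\Big(\frac1N\sum_a\delta_{g_a},\vartheta\Big).\tag{4}$$
By Lemma 3.2 and linearity, the sign test has correlation at most $8\sqrt{r\Lambda/T}$ with probability at least $0.999$. Now apply Lemma 3.3 and both parts of Lemma 2.1. ∎

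The proof uses the empirical measure of the $g_a$ and never that of the $p_a$. This matters, because the latter may need exponentially many samples in $n$ to approach $\vartheta$.

## 4 Learning mixtures near a $k$-dimensional subspace

We first compete with any finite family of finite models.

**Lemma 4.1.** *Let $\mathcal C$ be a finite family of nonempty subsets of $\mathbb R^n$, each with at most $M$ points, all of norm at most 2. There is an estimator that, for every mixture $\vartheta$, with probability at least $0.99$ satisfies*
$$\mathrm{Tran}(\widehat\vartheta,\vartheta)\le2\min_{C\in\mathcal C}\int\mathrm{dist}(p,C)\,d\vartheta+4\epsilon+O\bigg(\sqrt{\frac{\ln M}K+\frac{\ln|\mathcal C|}{NK}+\frac MN}\bigg).$$

*Proof.* Consider all tuples $(C,g_1,\dots,g_N)$ with $C\in\mathcal C$ and every $g_a\in C$. There are at most $|\mathcal C|M^N$ of them. Let $\mathcal Z$ be the simplex of probability vectors on these tuples, with the $L_1$ norm. Let $S^z$ be the $z$-weighted sum of their sign tests. The negative entropy $R(z)=\sum_jz_j\ln z_j$ is 1-strongly convex by Pinsker's inequality. We thus have a test family of width
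$$\Lambda=1+\ln|\mathcal C|+N\ln M.$$
Apply Theorem 3.1 with $r=1$, taking $g$ to be the nearest-point map of the best $C$. ∎

Next we discretize the set of subspaces.

**Lemma 4.2.** *There is a family $\mathcal C$ as in Lemma 4.1, with $|\mathcal C|\le(3k/\epsilon)^{nk}$ and $M\le(6/\epsilon)^k$, that has the following property. For every $k$-dimensional subspace $V$, some $C\in\mathcal C$ satisfies $\mathrm{dist}(v,C)\le2\epsilon$ for all $v\in V\cap\Delta_n$.*

*Proof.* Fix an $(\epsilon/k)$-net of the unit $L_1$ ball of $\mathbb R^n$ with at most $(3k/\epsilon)^n$ points. For each $k$-tuple of net points, take the ball of radius 2 in their span, and put into $\mathcal C$ an $\epsilon$-net of this ball with at most $(6/\epsilon)^k$ points.

Given $V$, choose an Auerbach basis $b_1,\dots,b_k$ and net points $b'_j$ with $\|b_j-b'_j\|\le\epsilon/k$. If $v=\sum_jt_jb_j\in\Delta_n$, then all $|t_j|\le1$. Hence $v'=\sum_jt_jb'_j$ satisfies $\|v-v'\|\le\epsilon$ and $\|v'\|\le2$. So $v'$ is within $\epsilon$ of the set associated with $(b'_1,\dots,b'_k)$. ∎

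For this family, the minimum in Lemma 4.1 is at most $\mathrm{opt}_k+2\epsilon$. The error is therefore at most
$$2\,\mathrm{opt}_k+8\epsilon+O\bigg(\sqrt{\frac{k\ln(6/\epsilon)}K+\frac{nk\ln(3k/\epsilon)}{NK}+\frac{(6/\epsilon)^k}N}\bigg).$$
Rescaling $\epsilon$ by a constant proves our main theorem.

**Theorem 4.3.** *Suppose that*
$$K\ge\frac{ck}{\epsilon^2}\log\frac1\epsilon,\qquad NK\ge\frac{c\,nk}{\epsilon^2}\log\frac k\epsilon,\qquad N\ge\Big(\frac c\epsilon\Big)^{k+2}.$$
*There is an estimator that, given $N$ $K$-snapshots from an arbitrary mixture $\vartheta$ on $\Delta_n$, returns a mixture $\widehat\vartheta$ such that, with probability at least $0.99$,*
$$\mathrm{Tran}(\widehat\vartheta,\vartheta)\le2\,\mathrm{opt}_k(\vartheta)+\epsilon .$$

### 4.1 Learning without linear structure

**Theorem 4.4.** *If $K\ge c\epsilon^{-2}\log M$, $NK\ge c\,nM\epsilon^{-2}\log(1/\epsilon)$ and $N\ge cM/\epsilon^2$, then every mixture can be learned within $2\,\mathrm{spk}_M+\epsilon$ with probability at least $0.99$.*

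*Proof.* Let $\mathcal C$ consist of all nonempty sets of at most $M$ points from an $\epsilon$-net of $\Delta_n$. We may take $|\mathcal C|\le(3/\epsilon)^{nM}$. The minimum in Lemma 4.1 is at most $\mathrm{spk}_M+\epsilon$. Apply that lemma and rescale $\epsilon$. ∎

For example, let $\Gamma\subseteq\Delta_n$ be the image of the unit ball of a $k$-dimensional normed space under an unknown $L$-Lipschitz map, where $L\ge1$. Then $\Gamma$ has an $\epsilon$-net of size $(3L/\epsilon)^k$. So aperture $O(k\epsilon^{-2}\log(L/\epsilon))$ and a sample size linear in $n$ give error $2\int\mathrm{dist}(p,\Gamma)\,d\vartheta+O(\epsilon)$.

## 5 Learning in polynomial time

The test family of Section 4 has exponential dimension. We now replace it by one that contains, up to scaling, every test of low matrix rank. The resulting algorithm does not need to know $k$ or $M$.

**Theorem 5.1.** *Let $N\ge c\epsilon^{-1}n\log n$. There is an algorithm with running time polynomial in $N$ and $K$ such that, for every mixture $\vartheta$, each of the following holds with probability at least $0.99$.*

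*(i) If $K,N\ge cM/\epsilon^2$, the error is at most $2\,\mathrm{spk}_M+\epsilon$. If $K,N\ge(c/\epsilon)^{k+2}$, it is at most $2\,\mathrm{opt}_k+\epsilon$.*

*(ii) If $K\ge ck^3/\epsilon^4$ and $N\ge(c/\epsilon)^{k+2}$, the error is at most $O(\sqrt{k\,\mathrm{opt}_k})+\epsilon$.*

Put $d=N+n(B+1)\le2N$. We work with symmetric $d\times d$ matrices, indexed by the rows and the columns of an array together. The norm is the largest absolute entry. Let $S^Z$ be the off-diagonal block $(Z_{a,(i,\ell)})$ of $Z$. Define
$$\mathcal Z=\{Z\succeq0:\ Z_{uu}\le1\text{ for all }u,\ S^Z\text{ is nondecreasing in }\ell\},\qquad R(Z)=-4\ln\det(I+Z).$$
The algorithm is Reduction 1 with this family. Steps 1 and 2 are then convex programs of polynomial size. Appendix B deals with numerical precision.

**Lemma 5.2.** *This is a test family of width $8N$. Every test of rank at most $r$ equals $\sqrt r\,S^Z$ for some $Z\in\mathcal Z$.*

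*Proof.* The entries of $Z\in\mathcal Z$ lie in $[-1,1]$, and $0\le\ln\det(I+Z)\le\operatorname{tr}Z\le2N$. Put $W=I+Z$. The second derivative of $R$ in a symmetric direction $H$ is $4\|G\|_F^2$, where $G=W^{-1/2}HW^{-1/2}$. For all indices $u,v$,
$$|H_{uv}|=|\langle W^{1/2}e_u,\,GW^{1/2}e_v\rangle|\le\sqrt{W_{uu}W_{vv}}\,\|G\|_F\le2\|G\|_F.$$
This proves strong convexity.

The second claim is a standard factorization bound (see [LMSS07]). Give the row space of the test $S$ the $L_\infty$ norm, and take the Euclidean norm supplied by John's theorem. Each row of $S/\sqrt r$ has Euclidean norm at most 1. Each coordinate functional is the inner product with a vector of Euclidean norm at most 1. The Gram matrix of these $d$ vectors is the required $Z$. ∎

A sign test can have rank exponential in $k$. For part (ii) we use a weaker test of small rank.

**Lemma 5.3.** *Let $V$ be a $k$-dimensional subspace, and let $v_1,\dots,v_N\in V\cap\Delta_n$. There is a test $S$ of rank at most $k+1$ such that, for all $a$ and all $q\in\Delta_n$,*
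$$\|q-v_a\|^2\le10k\,\langle S_a(q),q-v_a\rangle .$$

*Proof.* Take an Auerbach basis $b_1,\dots,b_k$ of $V$, and put $u_i=\sum_j|b_{j,i}|$. Then $0\le v_{a,i}\le u_i$ and $\sum_iu_i=k$. Let $\lambda_i$ be the least point of the infinite grid that exceeds $2u_i$. By (3), $\sum_i\lambda_i\le4k$. Define
$$S_{a,i}(x)=\frac{\min(x,\lambda_i)-v_{a,i}}{\lambda_i}.$$
These functions are nondecreasing, are linear between grid points, and take values in $[-1/2,1]$. So they form a test. The first term does not depend on $a$ and has rank 1. The second has rank at most $k$.

Write $v=v_{a,i}$. If $x\le\lambda_i$, then $S_{a,i}(x)(x-v)=(x-v)^2/\lambda_i$. If $x>\lambda_i$, this product is at least $(x-v)/2\ge(x-v)^2/(2x)$. Hence, by Cauchy–Schwarz,
$$\langle S_a(q),q-v_a\rangle\ge\sum_i\frac{(q_i-v_{a,i})^2}{2(q_i+\lambda_i)}\ge\frac{\|q-v_a\|^2}{2(1+4k)}.\qquad∎$$

*Proof of Theorem 5.1.* It suffices to prove the bounds with $O(\epsilon)$ in place of $\epsilon$.

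(i) Let $g$ be the nearest-point map of a set of at most $M$ points of $\Delta_n$, chosen so that $\eta\le\mathrm{spk}_M+\epsilon$. Its sign test has at most $M$ distinct rows. By Lemma 5.2, Theorem 3.1 applies with $r=M$, and $r\Lambda/T=8M/K$. The claim about $\mathrm{opt}_k$ follows from (1).

(ii) Choose $V$ with $\eta:=\int\mathrm{dist}(p,V\cap\Delta_n)\,d\vartheta\le\mathrm{opt}_k+\epsilon^2/k$. Let $v(\cdot)$ be the nearest-point map of $V\cap\Delta_n$, put $v_a=v(p_a)$, and let $S$ be the test of Lemma 5.3. By Lemmas 3.2 and 5.2 and Markov's inequality, with probability at least $0.998$,
$$\mathrm{cor}(S)\le8\sqrt{8(k+1)/K}=O(\epsilon^2/k)\quad\text{and}\quad\frac1N\sum_a\|p_a-v_a\|\le1000\eta .$$
On this event, convexity and Lemma 5.3 give
$$\Big(\frac1N\sum_a\|\widehat p_a-v_a\|\Big)^2\le\frac1T\sum_t\|q_t-v_{a(t)}\|^2\le10k\big(\mathrm{cor}(S)+1000\eta\big)=O(k\eta+\epsilon^2).$$
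Fix an $\epsilon$-net of $V\cap\Delta_n$ of size at most $(3/\epsilon)^k$, and let $g(p)$ be the net point nearest to $v(p)$. By (4) and Lemma 2.1, the error is $O(\sqrt{k\eta}+\eta+\epsilon)$ with probability at least $0.99$. Since $\eta\le2$, this is $O(\sqrt{k\,\mathrm{opt}_k}+\epsilon)$. ∎

## 6 Learning with a factor below 2

**Theorem 6.1.**

*(i) Let $1\le\alpha<2$, $\epsilon\le(2-\alpha)^2/200$ and $1\le K\le c'(2-\alpha)^2\sqrt n$. No estimator of aperture $K$, whatever its sample size, learns every mixture within $\alpha\,\mathrm{spk}_1+\epsilon$ with probability greater than $1/2$.*

*(ii) For all $M$ and $\epsilon$, aperture $O_{M,\epsilon}(\sqrt n)$ and a finite sample suffice to learn every mixture within $\mathrm{spk}_M+\epsilon$ with probability at least $0.99$.*

Both $\mathrm{opt}_k$ and $\mathrm{spk}_M$ are at most $\mathrm{spk}_1$, so part (i) applies to them too. Part (ii) extends to $\mathrm{opt}_k$ by (1). For either benchmark, the least aperture for a factor in $[1,2)$ is therefore $\Theta(\sqrt n)$.

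### 6.1 Matching moments in one dimension

**Lemma 6.2.** *Let $\theta\in[0,1]$, $0<\xi\le1/24$ and $\lambda=\xi/K$. Put $\mu_0=\delta_\theta$ and $\mu_1=(1-\theta)\delta_0+\theta\delta_1$. There are compactly supported probability measures $\mu'_0,\mu'_1$ on $[0,\infty)$ with the same first $K$ moments such that, for $b=0,1$,*
$$\mathrm{Tran}(\mu_b,\mu'_b)\le48\xi,\qquad\int e^{\lambda x}\,d\mu'_b\le e^{3\lambda}.$$

*Proof.* Put $L=K^2/\xi$ and $w(x)=(1-x/L)^K$. Then $0\le w(x)\le e^{-\lambda x}$ on $[0,L]$. For a polynomial $Q$ of degree less than $K$, let
$$\|Q\|_*=\max_{x\in[1,L]}|Q(x)|e^{-\lambda x},\qquad A=\max_{[0,L]}|Qw|.$$
Proposition 2.4(1) gives $|(Qw)'|\le8\xi A$ on $[0,L]$. Hence $A\le\|Q\|_*+8\xi A$, and so $A\le2\|Q\|_*$. On $[0,1]$ we have $w\ge1-\xi$, so $|Q-Qw|\le2\xi A$ there. It follows that
$$|Q(1)-Q(\theta)|\le12\xi A\le24\xi\|Q\|_*.$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\tau$ on $[1,L]$ such that, for all these $Q$,
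$$\int Q\,d\tau=\theta\big(Q(1)-Q(\theta)\big),\qquad\int e^{\lambda x}\,d|\tau|\le24\xi .$$

Define $\omega$ by $d\omega=d\tau/x$ on $[1,L]$, with an atom at 0 that makes the total mass zero. Writing a polynomial of degree at most $K$ as $P=P(0)+xQ$, we get
$$\int P\,d\omega=\int Q\,d\tau=\int P\,d(\mu_1-\mu_0).$$
The positive and negative parts $\omega^\pm$ have the same mass $s\le24\xi$. Thus
$$\mu'_0=\frac{\mu_0+\omega^+}{1+s},\qquad\mu'_1=\frac{\mu_1+\omega^-}{1+s}$$
are probability measures with the same first $K$ moments.

Transporting $\omega^\pm$ to $s\mu_b$ costs at most $\int x\,d|\omega|+s\le48\xi$, which gives the first bound. For the second, $e^y-1\le ye^y$ yields
$$\int(e^{\lambda x}-1)\,d\mu'_b\le e^\lambda-1+\lambda\int e^{\lambda x}\,d|\tau|\le3\lambda.\qquad∎$$

### 6.2 Two indistinguishable mixtures

Let $m=\lfloor(n-1)/2\rfloor$ and $0<\beta<1$. Put $\theta_i=\beta$ for $i\le m$, and $\theta_i=1-\beta$ for $m<i\le2m$. For $F\in[0,\infty)^{2m}$, define
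$$Y=\frac1{12m}\sum_iF_i,\qquad v(F)=\frac1{12m}\sum_iF_ie_i+(1-Y)e_n.$$
The vector $v(F)$ lies in $\Delta_n$ exactly when $Y\le1$. Let $\vartheta^*_0$ be the point mass at $v(\theta)$. Let $\vartheta^*_1$ be the law of $v(F)$ when the $F_i$ are independent Bernoulli variables with means $\theta_i$.

**Lemma 6.3.** *If $\xi\le1/24$ and $K\le\xi\sqrt m$, there are mixtures $\vartheta_0,\vartheta_1$ with identical $K$-snapshot laws and with $\mathrm{Tran}(\vartheta_b,\vartheta^*_b)\le22\xi$.*

*Proof.* For $b=0,1$, draw the $F_i$ independently, using for $F_i$ the measure $\mu'_b$ that Lemma 6.2 gives for $\theta_i$. Every polynomial in $v(F)$ of degree at most $K$ has the same expectation for both values of $b$. It remains to remove the event $Y>1$ without changing these expectations.

Suppose $Y>1$. For $0\le j\le K$, let $v_j=v\big(\tfrac{j}{KY}F\big)$. These points lie in $\Delta_n$, on the line through $e_n$ and $v(F)$. Let $L_j$ be the Lagrange polynomials for the nodes $j/K$. Every polynomial $P$ on $\mathbb R^n$ of degree at most $K$ satisfies
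$$P(v(F))=\sum_jL_j(Y)P(v_j),\qquad\text{where}\qquad\sum_j|L_j(Y)|\le\sum_j\frac{(KY)^K}{j!\,(K-j)!}\le(2eY)^K.$$
Put $h=12m\lambda\ge12K/\xi$. By independence, $\mathbb Ee^{hY}\le e^{6m\lambda}=e^{h/2}$. Since $Y^K\le e^{h(Y-1)}$ for $Y>1$,
$$\mathbb E\big[\mathbf 1_{Y>1}(2eY)^K\big]\le(2e)^Ke^{-h/2}\le\big(2e\cdot e^{-6/\xi}\big)^K\le\xi.\tag{5}$$

Let $\nu_b$ be the law of $v(F)$ restricted to the event $Y\le1$. Define a signed measure on $\Delta_n$ by
$$\pi_b=\mathbb E\Big[\mathbf 1_{Y>1}\sum_jL_j(Y)\delta_{v_j}\Big].$$
By (5), $\nu_b$ has mass at least $1-\xi$, and $|\pi_b|$ has mass at most $\xi$. The two signed measures $\nu_b+\pi_b$ have total mass 1 and agree on polynomials of degree at most $K$. Let $s\le2\xi$ be the mass of $\pi_0^-+\pi_1^-$, and put
$$\vartheta_b=\frac{\nu_b+\pi_b+\pi_0^-+\pi_1^-}{1+s}.$$
These are probability measures on $\Delta_n$ with the same moments up to degree $K$. Hence their $K$-snapshot laws coincide.

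To bound the distance to $\vartheta^*_b$, couple each $F_i$ optimally with a variable $F^*_i$ of law $\mu_b$, independently over $i$. Then
$$\mathbb E\|v(F)-v(F^*)\|\le2\cdot\frac{2m\cdot48\xi}{12m}=16\xi.$$
Restrict this coupling to $Y\le1$ and divide it by $1+s$. The result has mass at least $1-3\xi$, and its marginals are dominated by $\vartheta_b$ and $\vartheta^*_b$. Coupling the remaining mass arbitrarily costs at most $6\xi$. ∎

*Proof of Theorem 6.1(i).* Take $\beta=(2-\alpha)/4$ and $\xi=\beta^2/1000$. For small $c'$ we have $K\le\xi\sqrt m$, and in particular $m^{-1/2}\le\xi$. The first $2m$ coordinates alone give
$$\mathrm{Tran}(\vartheta^*_0,\vartheta^*_1)\ge\frac{2m\cdot2\beta(1-\beta)}{12m}=\frac{\beta(1-\beta)}3 .$$
Let $g=v(0,\dots,0,1,\dots,1)$, with $m$ zeros. Under $\vartheta^*_1$, the variable $Y$ has mean $1/12$ and standard deviation at most $m^{-1/2}$. Therefore
$$\mathrm{Tran}(\vartheta^*_1,\delta_g)=\beta/6+\mathbb E|Y-1/12|\le\beta/6+\xi.$$
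The mixtures of Lemma 6.3 thus satisfy $\mathrm{spk}_1(\vartheta_0)+\mathrm{spk}_1(\vartheta_1)\le\beta/6+45\xi$, and
$$\mathrm{Tran}(\vartheta_0,\vartheta_1)-\alpha\big(\mathrm{spk}_1(\vartheta_0)+\mathrm{spk}_1(\vartheta_1)\big)\ge\frac{\beta(2-2\beta-\alpha)}6-134\xi>\frac{\beta^2}6>2\epsilon .$$
By the triangle inequality, no output is acceptable for both mixtures. The output has the same law under both, so it fails for one of them with probability at least $1/2$. ∎

### 6.3 A matching upper bound

*Proof of Theorem 6.1(ii).* Let $\mathcal F$ consist of the functions
$$f(p)=\min_{j\le M}\big(t_j+\|p-g_j\|\big),\qquad t_j\in[0,2],\quad g_j\in\Delta_n.$$
They are 1-Lipschitz. Suppose that $\nu$ is supported on $g_1,\dots,g_M$, and that $\phi$ is 1-Lipschitz on $\Delta_n$ with minimum 0. Taking $t_j=\phi(g_j)$ gives $f\ge\phi$, with equality at each $g_j$. Hence, for every $M$-spike mixture $\nu$,
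$$\mathrm{Tran}(\vartheta,\nu)=\sup_{f\in\mathcal F}\int f\,d(\vartheta-\nu).\tag{6}$$

Apply Proposition 2.4(2) to each term of $\|p-g_j\|$. Since $\sum_i\sqrt{p_i}\le\sqrt n$, this approximates $\|p-g_j\|$ within $\epsilon$ on $\Delta_n$ by a polynomial of degree $O(\sqrt n/\epsilon)$. By Weierstrass's theorem, the minimum function on $[-1,5]^M$ is within $\epsilon$ of a polynomial whose degree depends only on $M$ and $\epsilon$. By composition, each $f\in\mathcal F$ is within $2\epsilon$ of a polynomial $P_f$ of degree at most $K=O_{M,\epsilon}(\sqrt n)$.

Send a function $H:[n]^K\to\mathbb R$ to the function $p\mapsto\mathbb E_{X\sim p^{\otimes K}}H(X)$. This linear map is onto the finite-dimensional space of polynomial functions of degree at most $K$ on $\Delta_n$. The $P_f$ are uniformly bounded, so they have preimages $H_f$ bounded by some $A=A(n,K)$.

With enough samples, the empirical snapshot law is within $\epsilon/A$ of the true law in $L_1$, with probability at least $0.99$. The empirical mean of $H_f$ then estimates $\int f\,d\vartheta$ within $3\epsilon$, for all $f$ at once. By (6), we know $\mathrm{Tran}(\vartheta,\nu)$ within $3\epsilon$ for every $M$-spike $\nu$. A $\nu$ that minimizes this estimate to within $\epsilon$ has error at most $\mathrm{spk}_M+7\epsilon$. Rescale $\epsilon$. ∎

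## 7 A lower bound on the sample size

Outliers of mass $O(\epsilon^2)$ can erase a signal of size $\epsilon$ from the 2-snapshot law. We combine this observation with Fano's method.

**Theorem 7.1.** *Let $n\ge c$, $2\le k\le n$, $\alpha\ge1$ and $\epsilon\le c'/\alpha$. Suppose that an estimator receives the exact 2-snapshot law and $N$ $K$-snapshots, and that it learns every mixture within $\alpha\,\mathrm{opt}_k+\epsilon$ with probability at least $1/2$. Then $NK=\Omega(nk/\epsilon^2)$.*

*Proof.* We may assume that $n$ is even, by leaving one letter unused. Put $m=k-1$, $\rho=16\epsilon$ and $\eta=2\rho^2/(1+2\rho^2)$. Draw independent uniform $\sigma_1,\dots,\sigma_m\in\{\pm1\}^{n/2}$, and let $f_j=(\sigma_j,-\sigma_j)$. Define two mixtures:

- $\nu_f$ is the law of $(\mathbf 1\pm\rho f_j)/n$, with $j$ and the sign uniform.
- $\chi_f$ is the law of $(e_i+e_{i'})/2$, with $j$ uniform and $(i,i')$ uniform subject to $f_{j,i}=1$ and $f_{j,i'}=-1$.

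Let $\vartheta_f=(1-\eta)\nu_f+\eta\chi_f$. Then $\mathrm{opt}_k(\vartheta_f)\le\mathrm{Tran}(\vartheta_f,\nu_f)\le4\rho^2$. For small $c'$, a successful output is therefore within $4(\alpha+1)\rho^2+\epsilon\le\rho/8$ of $\nu_f$.

Write $J=\mathbf 1\mathbf 1^{\mathsf T}$ and $G=\frac1m\sum_jf_jf_j^{\mathsf T}$. Then
$$\int pp^{\mathsf T}d\nu_f=\frac{J+\rho^2G}{n^2},\qquad\int pp^{\mathsf T}d\chi_f=\frac I{2n}+\frac{J-G}{2n^2}.$$
Since $(1-\eta)\rho^2=\eta/2$, the 2-snapshot law of $\vartheta_f$ does not depend on $f$.

Define a reference mixture by replacing $\nu_f$ with $\delta_{\mathbf 1/n}$ and drawing $(i,i')$ uniformly from $[n]^2$. By convexity and data processing, the relative entropy of a $K$-snapshot of $\vartheta_f$ from one of the reference mixture is at most $K\rho^2+\eta\ln4\le4K\rho^2$. The mutual information between $f$ and the output is therefore at most $4NK\rho^2$.

Next, fix a possible output that is within $\rho/8$ of some $\nu_{f'}$. If it is also within $\rho/8$ of $\nu_f$, then $\mathrm{Tran}(\nu_f,\nu_{f'})\le\rho/4$. At least half of the $f_j$ must then be within $L_1$ distance $n/2$ of some $\pm f'_l$. For each $j$ independently, Hoeffding's inequality bounds the probability of this by $2me^{-n/16}$. So a fixed output succeeds for a random $f$ with probability at most
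$$2^m\big(2me^{-n/16}\big)^{m/2}\le e^{-nm/40}.$$
The actual output succeeds with probability at least $1/2$. Fano's inequality, that is, data processing applied to the indicator of success, gives $4NK\rho^2\ge nm/80-\ln2$. ∎

## A Proof of Lemma 2.1

The variables $\|p_a-g(p_a)\|$ are independent, lie in $[0,3]$ and have mean $\eta$. Chebyshev's inequality gives the first bound with probability at least $0.999$.

Let $\nu$ be the law of $g(p)$, so that $\mathrm{Tran}(\nu,\vartheta)\le\eta$. Let $w_j$ be the weights of $\nu$, and let $\widehat w_j$ be the empirical weights. Then
$$\mathbb E\sum_j|\widehat w_j-w_j|\le\sum_j\sqrt{w_j/N}\le\sqrt{M/N}.$$
The support of $\nu$ has diameter at most 4, so the empirical measure is within $2\sum_j|\widehat w_j-w_j|$ of $\nu$. Markov's inequality gives the second bound with probability at least $0.999$. ∎

## B Numerical precision in Section 5

We may assume that $1/\epsilon$ is an integer. The set $\mathcal Z$ is bounded and has a polynomial-time separation oracle. Consider the symmetric matrix with diagonal entries $1/2$, entries $\ell/(4d^2)$ at the positions $(a,(i,\ell))$ and their transposes, and zeros elsewhere. The set $\mathcal Z$ contains a ball of inverse polynomial radius around this matrix.

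The objective in (2) is concave and has a polynomially bounded Lipschitz constant. The ellipsoid method therefore finds, in polynomial time, a point $z'_t\in\mathcal Z$ whose value is within $1/(2T^2)$ of the optimum. We can round $z'_t$ to a polynomial number of bits that does not depend on $t$. By strong convexity, $|z'_t-z_t|\le1/T$.

We use $z'_t$ in step 2. Since tests are nondecreasing, the objective there is separable, convex and piecewise quadratic. With one variable per coordinate and grid cell it becomes a convex quadratic program, which can be solved exactly in polynomial time.

In the proof of Lemma 3.2 we now have $\gamma_t(z'_t)\le0$, and so $\gamma_t(z_t)\le2/T$. The bound on the correlation becomes $4\sqrt{\Lambda/T}+4/\sqrt T+2/T$. Since $\Lambda=8N\ge4$, this is still at most $8\sqrt{\Lambda/T}$. ∎
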